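# Convex Optimization by Gossip: A Square-Root Law for Sparse Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study separable convex programs with nonnegative costs and $m$ nonnegative linear equality constraints, in which each variable appears in at most $k$ constraints. The variables belong to anonymous nodes whose contacts are drawn at random, in synchronous rounds, from a doubly stochastic matrix with mixing time $\tau$. We give an algorithm with logarithmic-size messages that attains feasibility and optimality within a factor $1\pm\epsilon$ in $\tilde O(\tau(k+\sqrt m)/\epsilon^4)$ rounds. Earlier gossip algorithms take time at least linear in $m$. For small constant $\epsilon$, and with at least $2m$ nodes, we prove that our bound is worst-case optimal up to logarithmic factors. The lower bound holds for all gossip algorithms, including those that use arbitrary coding.

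**Key words.** convex optimization, distributed algorithms, gossip, lower bounds

**AMS subject classifications.** 90C25, 68W15, 68Q17

## 1. Introduction.

Two graphs are associated with a distributed optimization problem. The *constraint graph* joins nodes whose variables share a constraint, and the *network graph* joins nodes that can communicate. Classical decomposition methods send messages along the first graph. A mobile or ad hoc network offers only the second, and has no addresses with which to route between the members of a constraint.

Mosk-Aoyama, Roughgarden, and Shah [17] showed that convex programs can nevertheless be solved in such a network by gossip, that is, through random contacts. Their algorithm computes the load of every constraint at every node. Each iteration therefore takes time proportional to the number $m$ of constraints, even if every node takes part in only one of them.

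*Example* 1 (shared resources). Each of $n$ mobile devices draws on a few of $m$ resources and has a convex cost for its level of activity. A device knows which resources it uses, but not who else uses them, and it can talk only to the devices that it happens to meet. If $m$ is proportional to $n$, then telling every device the load of every resource is about as expensive as telling it the whole instance.

Must a network that cannot route pay for every constraint at every node? We show that it need not, but that a polynomial cost remains. For sparse constraints, this cost is $\sqrt m$.

**1.1. Related work.** The algorithm of [17] takes $\tilde O(mR^4/(\epsilon^2\Phi))$ time, where $\Phi$ is the conductance and $R$ measures the curvature variation of the dual. Its factor $m$ comes from running the summation algorithm of [18] once per constraint. Push-sum [9] incurs the same factor. Recent methods for coupled constraints, such as [24], improve the dependence on condition numbers but still exchange vectors with one coordinate per constraint. To our knowledge, no earlier gossip algorithm for this problem is sublinear in $m$.

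Sparsity has been exploited when more infrastructure is available, such as a tree for each group of nodes [19], a shared blackboard [6], or direct addressing [1]. In a fixed network whose nodes may use their links at will, routing can be set up in $\tau n^{o(1)}$ rounds [5] and then used for aggregation [23]. None of these methods applies when contacts are random.

The closest precedent for the square root is due to Neely and Modiano [20]. They deliver packets between pairs of randomly moving nodes with delay $O(\sqrt n)$ by making $\sqrt n$ copies, and they prove a matching tradeoff between delay and rate for schemes that copy packets. Related devices appear in probabilistic quorum systems [16] and in the $\sqrt n$ affinity groups of Kelips [7], which uses addresses. The classical lower bounds for gossip with arbitrary messages [3, 8] exceed the trivial bounds by at most logarithmic factors.

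**1.2. Our contribution.** We first give a summation subroutine. It tells every node the exact sums of its own constraints in $\tilde O(\tau(k+\sqrt m))$ rounds, regardless of how many members a constraint has or where they are located. Thus the communication step of a method designed for the constraint graph can be carried out by gossip at this cost. The subroutine combines push-sum, groups in the style of [7], and a procedure that lets every node query every group under an arbitrary doubly stochastic gossip matrix.

We apply the subroutine to a variant of Young's algorithm for mixed packing and covering [25]. The resulting algorithm needs no smoothness, has no dependence on curvature, and satisfies each constraint separately to relative accuracy $\epsilon$. Its running time involves the mixing time, which can be of order $\Phi^{-2}$. On poorly connected networks, the bound of [17] can therefore still be smaller.

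Our second result is a matching lower bound. A cut argument cannot prove it, because uniform gossip has no bottleneck. Counting copies of packets cannot prove it either, because one coded message may be useful to many nodes with different side information. We show instead that the random partners of all the nodes can be replaced by a few partners common to all of them, provided that the nodes average their outputs over two such replacements per round. A fast algorithm would then compress its input.

**1.3. Organization.** Section 2 gives the model and states the results. Section 3 develops the summation subroutine. Section 4 describes and analyzes the optimization algorithm. Section 5 proves the lower bounds, and section 6 lists open questions.

## 2. Problem statement and main results.

There are $n$ nodes and $m\le n$ constraints. The problem is

$$\text{(P)}\qquad \text{minimize } f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{subject to } Ax=b,\ x\ge 0,$$

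where $A\in\mathbf R_+^{m\times n}$ has at most $k$ nonzero entries in each column and $b\in\mathbf R_{++}^m$. Each $f_i:\mathbf R_+\to\mathbf R_+$ is continuous and convex and attains its minimum. The costs considered in [17] have this form after a constant is added.

Node $i$ knows $f_i$, its column of $A$, and $b_j$ for the constraints in which it appears. It must output $x_i$. We assume that (P) is feasible with optimal value OPT, and that the nodes know a number $U\le 2^n$ with $1/U\le \mathrm{OPT}\le U$. A vector $x\ge0$ is an *$\epsilon$-solution* if

$$(1-\epsilon)b\le Ax\le(1+\epsilon)b\qquad\text{and}\qquad f(x)\le(1+\epsilon)\mathrm{OPT}.$$

Communication is by gossip, as in the appendix of [17]. In every round, each node $i$ independently calls a node $j$ with probability $P_{ij}$, where $P$ is doubly stochastic. A call to oneself involves no communication. The caller sends a message and the callee answers. What a node sends depends on its state at the start of the round, on which of its links is being used, and, for an answer, on the message received. *The algorithm has no control over who calls whom.* The case $P_{ij}=1/n$ is called *uniform gossip*.

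Let $\tau$ be an integer such that every row of $P^\tau$ is within total variation distance $1/4$ of uniform. The nodes have private randomness but no identifiers. Each knows its own row of $P$, the numbers $m,k,\tau$, and a common estimate $N\in[n,2n]$, such as the algorithm of [18] provides. We assume that $\tau$ and $1/\epsilon$ are at most polynomial in $n$. Local computation is free, and $\tilde O$ hides powers of $\log n$.

**2.1. Main results.** The first two theorems hold for every doubly stochastic $P$ with mixing time at most $\tau$.

THEOREM 1. *Suppose that each node $i$ holds at most $k$ pairs $(j,y_{ij})$, with distinct labels $j\in\{1,\dots,m\}$ and integers $|y_{ij}|\le n^{O(1)}$, where $m\le 2n$. There is a gossip algorithm with $O(\log n)$-bit messages after which, with high probability, every node knows $s_j=\sum_i y_{ij}$ exactly for each of its own labels. It takes $O(\tau(k+\sqrt m)\log^5 n)$ rounds.*

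THEOREM 2. *For $0<\epsilon\le1$, there is a gossip algorithm with $O(\log n)$-bit messages that finds an $\epsilon$-solution of* (P) *with high probability in $O(\tau(k+\sqrt m)\epsilon^{-4}\log^9 n)$ rounds.*

For the lower bound, let $p$ be the largest off-diagonal entry of $P$, and let $\rho=\max_i(1-P_{ii})$.

THEOREM 3. *Let $1000\le m\le n/2$. Suppose that a $T$-round gossip algorithm finds a $(1/500)$-solution with probability at least $2/3$ on every instance with $m$ constraints and $k=1$. Then*

$$TS=\Omega\!\left(\frac{m}{np\log n}\right)$$

*in each of the following cases.*

(a) *Each node has $S\ge1$ bits of memory, and messages are arbitrarily long.*

(b) *Messages have $B$ bits, memory is unbounded, and $S=1+\rho T(B+\log(nT))$.*

*This holds even if the nodes have identifiers and shared randomness and all know $A$ and $b$.*

With $O(\log n)$-bit messages, uniform gossip thus needs $\Omega(\sqrt m/\log n)$ rounds. On every $\Delta$-regular graph, with calls to uniformly random neighbors and $m=\lfloor n/2\rfloor$, the bound is $\Omega(\sqrt\Delta/\log n)$.

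COROLLARY 4. *Fix $\epsilon\le1/500$, let $1000\le m\le n/2$, and allow $O(\log n)$-bit messages.*

(a) *For $1\le k\le m$ and $1\le\tau\le n$, the number of rounds needed to find an $\epsilon$-solution, in the worst case over $P$ and the instance, is $\tilde\Theta(\tau(k+\sqrt m))$.*

(b) *Under uniform gossip with $k=O(1)$ and $S$ bits of memory per node, this number is $\tilde\Theta(m/S)$ whenever $\log^c n\le S\le\sqrt m$, for a suitable constant $c$.*

**2.2. Preliminaries.** We take $n$ to be large, and we let $L=\lceil c\log N\rceil$ for a sufficiently large constant $c$. Events of probability $e^{-\Omega(L)}$ can then be excluded by a union bound over all nodes, links, labels, and rounds.

We use the following Chernoff bounds for a sum $Y$ of independent variables in $[0,a]$. If $\mu\ge \mathbf EY$, then $\Pr[Y\ge2\mu]\le e^{-\mu/(3a)}$. If $\mu\le\mathbf EY$, then $\Pr[Y\le\mu/2]\le e^{-\mu/(8a)}$.

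Set $t=\tau L$. Every row of $P^t$ is within total variation distance $2^{-L}$ of uniform [15, section 4.5]. A *token* is a message of $O(L)$ bits. To *scatter* tokens is to move each by an independent $t$-step random walk. This way of simulating uniform gossip is also used in [23].

LEMMA 5. *If each node holds at most $q$ tokens, they can be scattered in $2t(q+L)$ rounds with high probability. Their final positions can be coupled to agree with independent uniform positions with high probability.*

*Proof.* Each step takes $2(q+L)$ rounds, during which a node hands its tokens, one per round, to the nodes that it calls. Distinct tokens use distinct calls, so the walks are independent. The columns of $P$ sum to one, so a node holds at most $q$ tokens in expectation after any number of steps. With high probability it holds at most $2(q+L)$. The coupling follows from the choice of $t$. □

If every node repeatedly forwards a rumor to a uniformly random node, then all nodes know it after $O(\log n)$ steps with probability at least $1/2$ [21]. Hence $O(L^2)$ scatterings broadcast a token with high probability, in $O(\tau L^4)$ rounds. Broadcasting the smallest of the nodes' random $L$-bit numbers elects a leader.

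## 3. The summation subroutine.

Let $C$ be a prime with $\sqrt m\le C\le2\sqrt m$. Every node joins one of $C$ *classes* uniformly at random. Each class will be responsible for at most $C$ labels.

**3.1. Sweeps.** In a *sweep*, every node $u$ issues one request, possibly empty, for each class $c$. The request is delivered exactly once to some node $\sigma(u,c)$ of class $c$, and the answer of that node is returned to $u$. Requests and answers have $O(L)$ bits.

Under uniform gossip, $u$ can simply wait until it has called every class. In general, $u$ may have few neighbors and must send its requests further away. The answers must then retrace links that may seldom be used again. We resolve this by splitting each row of $P$ into a part with small support and a part that is spread over all the classes.

LEMMA 6. *With high probability over the choice of classes, each class has between $1$ and $2n/C$ nodes, and a sweep can be performed with high probability in $O(\tau CL^3)$ rounds. The map $\sigma$ is determined by the classes and by fresh randomness, and does not depend on the contents of the requests.*

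*Proof.* The bound on class sizes follows from the Chernoff bounds, as $n/C=\Omega(\sqrt n)$.

Let $\theta_w$ be the $(CL)$th largest entry in row $w$ of $P$, and put

$$\lambda_w=\sum_v\min(P_{wv},\theta_w),\qquad H_{wv}=\max(P_{wv}-\theta_w,0).$$

Then $\lambda_w+\sum_vH_{wv}=1$, each row of $H$ has fewer than $CL$ nonzero entries, and $\theta_w\le\lambda_w/(CL)$. The sum of $\min(P_{wv},\theta_w)$ over the nodes $v$ of a class has mean $\lambda_w/C$, and its terms are at most $\theta_w$. So, with high probability,

$$\sum_{v\text{ in class }c}P_{wv}\ \ge\ \frac{\lambda_w}{2C}\qquad\text{for all }w,c.\tag{1}$$

*Probes.* Each node launches $CL$ independent probes, $L$ of them marked with each class. A probe at $w$ *parks* there with probability $\lambda_w$, and hops to $v$ with probability $H_{wv}$. These choices are made with private coins. A probe that completes $t$ hops stops and is called *deep*.

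A hop from $w$ to $v$ has *length* $W_{wv}=\lceil L/P_{wv}\rceil$. A probe is discarded if its total length is about to exceed $8tCL^2$, or if it parks at a node with $\lambda_w<1/(4t)$. Since $\sum_vH_{wv}W_{wv}\le 2CL^2$, Markov's inequality bounds the probability of the first event by $1/4$. The second also has probability at most $1/4$, because a probe has at most $t$ chances to park.

Call a surviving probe *suitable for $c$* if it is parked and marked $c$, or if it is deep and ends in class $c$. We claim that, with high probability, every node $u$ has a suitable probe for every class. A probe survives with probability at least $1/2$, so there are two cases.

If a probe from $u$ survives and parks with probability at least $1/4$, then the claim fails for $(u,c)$ with probability at most $(3/4)^L$. Otherwise it survives and is deep with probability at least $1/4$. The probability that it is deep and ends at a given $v$ is at most $(P^t)_{uv}\le2/n$, and does not depend on the classes. By a Chernoff bound, the classes are with high probability such that each receives at least $1/(8C)$ of this probability. The claim then fails with probability at most $(1-1/(8C))^{CL}\le e^{-L/8}$.

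*Scheduling.* We move the probes using random delays, as in [14]. For each ordered pair $(w,v)$, divide time into windows of $W_{wv}$ rounds. Each probe draws a delay uniformly from $\{1,\dots,4tCL\}$. The *nominal time* of a hop is this delay plus twice the total length of the preceding hops. A hop from $w$ to $v$ is made during a call from $w$ to $v$, in the first window that starts at or after its nominal time. That window ends before the next nominal time, so all probes finish in $O(tCL^2)$ rounds, provided that no window is overloaded.

Fix a window of $(w,v)$, and let $\mu=P_{wv}W_{wv}\ge L$ be the expected number of calls from $w$ to $v$ in it. Different probes use the window independently, and each uses it at most once. The expected number that use it is at most

$$CL\sum_u\sum_{s<t}(P^s)_{uw}P_{wv}\cdot\frac{W_{wv}}{4tCL}=\frac\mu4.$$

With high probability, the window therefore has at most $\mu/2$ probes and at least $\mu/2$ calls.

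A probe carries a random $L$-bit tag, a hop count, and its nominal time. Nodes record the links and lengths of its hops. The paths can then be traversed again in either direction, with fresh delays and the same analysis. A backward hop travels in the answer to a call from $w$ to $v$.

*Requests.* The surviving probes first return to report how they ended. Node $u$ chooses one suitable probe for each class and sends the request along its path. The endpoint of a deep probe answers the request itself. A request for class $c$ that reaches a parking node $w$ waits there until $w$ calls a node of class $c$, and it is answered during that call. Waiting requests are served in the order of their tags.

The expected number of probes marked $c$ that park at $w$ is at most $Lt\lambda_w$, and $Lt\lambda_w\ge L/4$ wherever probes survive. So, with high probability, at most $2Lt\lambda_w$ requests for class $c$ wait at $w$. By (1), in $8tCL$ rounds node $w$ calls class $c$ at least $2Lt\lambda_w$ times with high probability. All requests are thus answered, and the answers are sent back along the paths. The total time is $O(tCL^2)=O(\tau CL^3)$. □

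**3.2. Computing the sums.** Identify the labels with distinct pairs $(j_1,j_2)\in\mathbf Z_C^2$. Let $g$ be a uniformly random polynomial over $\mathbf Z_C$ of degree less than $L$, and assign label $j$ to the class $h(j)=j_2+g(j_1)$. Every class receives at most $C$ labels.

The labels of any one node are also well spread. The number $Y$ of them in a given class is a sum, over $j_1$, of $L$-wise independent indicators, with total mean at most $k/C$. Hence $\mathbf E[Y(Y-1)\cdots(Y-L+1)]\le(k/C)^L$, and Markov's inequality gives

$$\Pr[Y\ge 2k/C+L]\le2^{-L}.\tag{2}$$

The subroutine is shown in Figure 1. A token $(j,x,w)$ has a label, a value, and a weight. Whenever a scattering or a delivery ends, tokens with the same label at the same node are merged by adding their values and their weights. A node with several tokens for one class sends them in successive sweeps, in order of label. Let $r=L\lceil N/C\rceil$.

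> 1. *Set up.* Choose the classes and elect a leader. The leader draws $g$ and broadcasts its coefficients.
> 2. *Deposit.* Send each pair $(j,y_{ij})$, as a token $(j,y_{ij},0)$, to a node of class $h(j)$. In one more sweep, the leader tells one node in each class to create a token $(j,0,1)$ for every label of that class.
> 3. *Mix.* Repeat $L$ times: split every token into two equal halves, scatter the halves, and send each token with label $j$ to a node of class $h(j)$.
> 4. *Publish.* Replace each token $(j,x,w)$ having $w\ge1/r$ by a bundle of $\lfloor rw\rfloor$ copies of the pair $(j,\text{the integer nearest }x/w)$. A bundle is one token with a counter. Repeat $\lceil\log_2r\rceil$ times: split the bundles as evenly as possible in two, and scatter them.
> 5. *Collect.* Perform $O(L^2)$ sweeps. In each, a node of class $c$ asks every node that it reaches for a uniformly random one of that node's copies with $h(j)=c$.
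> 6. *Read.* For each of its labels $j$, a node asks a node of class $h(j)$ for the sum.
>
> FIG. 1. *The summation subroutine.*

*Proof of Theorem* 1. We analyze an ideal execution, in which scattered tokens land at exactly independent uniform nodes, every sweep succeeds, and each delivery uses as many sweeps as it needs. Lemmas 5 and 6, together with the load bounds below, couple it to the real execution with high probability.

By (2), steps 2 and 6 need $O(k/C+L)$ sweeps. Before each repetition of step 3, a node holds at most $C$ tokens. After splitting, at most $4n$ tokens have labels in any given class. After scattering, each node therefore holds $O(L)$ tokens per class with high probability, and $O(L)$ sweeps deliver them.

Fix a label $j$. The values of its tokens always sum to $s_j$, and their weights sum to one. Following [9], give each token the error $z=x-s_jw$, and let $\Psi$ be the sum of the squared errors. Initially $\Psi\le n^{O(1)}$.

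In one repetition of step 3, the errors $z_a$ of the halves satisfy $\sum_az_a=0$ and $\sum_az_a^2=\Psi/2$. The destination of a half is determined by where it lands, by which labels are present at each node, and by the maps $\sigma$. Since the landing positions are independent and uniform, the destinations are exchangeable. Every two halves thus have the same probability $\kappa$ of being merged, and the new potential has expectation

$$\sum_az_a^2+\kappa\sum_{a\ne a'}z_az_{a'}=(1-\kappa)\frac\Psi2\le\frac\Psi2 .$$

After $L$ repetitions, all errors are smaller than $1/(2r)$ in absolute value with high probability. Every copy made in step 4 is then $(j,s_j)$. At most $2n/C\le r/2$ tokens have label $j$, so the number of its copies is between $r/2$ and $r$.

There are at most $C^2r$ copies in all, so a node holds $O(CL)$ bundles throughout step 4 with high probability. At the end of that step, the copies are at independent uniform nodes, and each node holds $O(Cr/n+L)=O(L)$ copies per class.

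In a sweep of step 5, node $u$ reaches $C$ distinct nodes, chosen independently of the positions of the copies. These nodes miss all copies of a given label with probability at most $(1-C/n)^{r/2}\le e^{-L/2}$. Excluding these events, each sweep gives $u$ any particular label of its class with probability $\Omega(1/L)$, independently of the other sweeps. After $O(L^2)$ sweeps, every node knows all the sums of its class with high probability, and step 6 succeeds.

Altogether there are $O(k/C+L^2)$ sweeps, $O(L)$ broadcasts, and $O(L)$ further scatterings with $q=O(CL)$. They take $O(\tau kL^3+\tau CL^5)$ rounds. Values and weights are polynomially bounded multiples of $2^{-L}$, so $O(L)$ bits represent them exactly. □

## 4. The optimization algorithm.

We reduce (P) to a mixed packing and covering problem. The iteration and its analysis are adapted from Young [25]. We give them in full, in a form that uses only rounded sums over constraints.

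**4.1. The basic algorithm.** Scale the rows so that $b_j=1$, and let $\delta=\epsilon/100$. A *run* of the algorithm is given a budget $F>0$ for the cost.

A feasible $x_i$ is at most $u_i=1/\max_jA_{ji}$. Node $i$ covers $[0,u_i]$ by the interval $[0,\delta u_i/N]$ and by $O(\delta^{-1}\log(N/\delta))$ intervals of the form $[a,(1+\delta)a]$. It picks a minimizer of $f_i$ in each interval, and we let $Y_i$ be the set of these points. A node whose column is zero lets $Y_i$ consist of one global minimizer.

Define a nonnegative matrix $M$ with a column $v=(i,y)$ for each node $i$ and each $y\in Y_i$. This column has the entry $A_{ji}y$ in the row of constraint $j$, the entry $1$ in a row private to node $i$, and the entry $f_i(y)/F$ in a common *cost row*. All rows other than the cost row are *equality rows*. There are at most $3N$ rows. Let $J=n^{O(1)}$ be a known bound on the number of columns.

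Suppose that $F\ge\mathrm{OPT}$, and let $x^*$ be optimal. For each $i$, put weight one on the point $y$ picked from an interval that contains $x_i^*$, or on the only point of $Y_i$ if the column is zero. Then $f_i(y)\le f_i(x_i^*)$, and for nonzero columns $|y-x_i^*|\le\delta x_i^*+\delta u_i/N$. This defines a vector $z^*\ge0$ with

$$(Mz^*)_r\le1+2\delta\ \text{ for all rows},\qquad (Mz^*)_r\ge1-2\delta\ \text{ for equality rows}.\tag{3}$$

The algorithm maintains a vector $z>0$ with *loads* $\ell=Mz$. Each node rounds its contribution to each shared row down to a multiple of $1/N$, and the contributions are added using Theorem 1. The resulting estimates satisfy $\ell_r-1\le\hat\ell_r\le\ell_r$ and are nondecreasing in $z$. For private rows we set $\hat\ell_r=\ell_r$.

Let $K=\lceil\delta^{-2}\ln(3N)\rceil$. An equality row is *open* if $\hat\ell_r<K$. A column $v$ is *eligible at threshold $\Lambda$* if

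$$\sum_rM_{rv}e^{\delta\hat\ell_r}\ \le\ \Lambda\sum_{r\text{ open}}M_{rv}e^{-\delta\hat\ell_r}\tag{4}$$

and $\hat\ell_r<2K$ for every row with $M_{rv}>0$. A node can test this for its own columns. Figure 2 shows a run. The test in its last step takes one more sum, which counts the nodes that see a violation.

> 1. Set $z_v=1/(J\max_rM_{rv})$ for every column $v$.
> 2. For $s=0,1,\dots,4K$, perform a *phase* of $\lceil6K\ln(3KJ)\rceil+1$ iterations with threshold $\Lambda=e^{\delta s}$. In each iteration, compute $\hat\ell$ and multiply $z_v$ by $1+1/(3K)$ for every eligible column.
> 3. Recompute $\hat\ell$. *Accept* if no row is open and $\hat\ell_r\le(1+15\delta)K$ for all rows. Node $i$ then outputs $x_i=\sum_yz_{(i,y)}\,y\big/\sum_yz_{(i,y)}$.
>
> FIG. 2. *A run with budget $F$.*

**4.2. Convergence analysis.** The first lemma holds for every budget.

LEMMA 7. *An iteration increases each load by at most one, and loads never exceed $3K$. At the end of a phase, no column is eligible at the threshold of that phase.*

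*Proof.* Initially all loads are at most one. A load can increase only when it is below $2K+1$, and it then increases by at most $(2K+1)/(3K)\le1$. This proves the first statement.

As $z$ grows, the left side of (4) does not decrease and the right side does not increase. A column that is eligible at the end of a phase was therefore eligible throughout it. This would give $z_v\max_rM_{rv}>3K$, contradicting the bound on the loads. □

LEMMA 8. *If $F\ge\mathrm{OPT}$, then the run accepts.*

*Proof.* Put $\Psi^+=\sum_re^{\delta\ell_r}$ and $\Psi^-=\sum_{r\text{ open}}e^{-\delta\ell_r}$. We show by induction that, while some row is open,

$$\Lambda\le e^{6\delta}\,\Psi^+/\Psi^-\qquad\text{and}\qquad\max_r\ell_r\le(1+14\delta)K.\tag{5}$$

Both inequalities hold initially. The first persists within a phase, because $\Psi^+/\Psi^-$ does not decrease.

Consider an iteration that increases the loads by $d_r\in[0,1]$. Multiply (4) by the increase in $z_v$ and sum over the eligible columns. Since $|\ell_r-\hat\ell_r|\le1$, we obtain

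$$\sum_re^{\delta\ell_r}d_r\le e^{2\delta}\Lambda\sum_{r\text{ open}}e^{-\delta\ell_r}d_r.$$

The increase of $\Psi^+$ is at most $\delta e^\delta$ times the sum on the left. The decrease of $\Psi^-$ is at least $\delta e^{-\delta}$ times the sum on the right. By (5), the relative increase of $\Psi^+$ is therefore at most $\beta=e^{10\delta}$ times the relative decrease of $\Psi^-$. It follows that $\ln\Psi^++\beta\ln\Psi^-$ does not increase.

Initially this quantity is at most $(1+\beta)\ln(3N)+\delta$. While a row is open, $\Psi^-\ge e^{-\delta(K+1)}$. Hence

$$\max_r\ell_r\le\frac{\ln\Psi^+}{\delta}\le(1+\beta)\delta K+1+\beta(K+1)\le(1+14\delta)K,$$

where we used $\beta\le1+11\delta$ and $\delta K\ge100$.

At the end of a phase all loads are thus below $2K$, so by Lemma 7 every column violates (4). Multiplying the violated inequalities by $z_v^*$, summing, and using (3) gives $(1+2\delta)\Psi^+\ge\Lambda(1-2\delta)\Psi^-$. Therefore

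$$\Lambda\le e^{5\delta}\,\Psi^+/\Psi^-,\tag{6}$$

and (5) holds for the next threshold. This completes the induction.

If a row were open at the end of phase $s=4K$, then (6) would give $4K\le5+\delta K+2K+(K+1)$, which is false. So all rows close. The iteration that closes the last row adds at most one to each load, and no column is eligible afterward. The final loads are at most $(1+15\delta)K$. □

**4.3. Setting the budget.** It remains to find a suitable $F$.

*Proof of Theorem* 2. If a run accepts, then all loads are at most $(1+16\delta)K$, and the loads of the equality rows are at least $K$. The denominator of $x_i$ is the load of a private row. Hence $|(Ax)_j-1|\le16\delta$ for all $j$, and convexity gives $f(x)\le(1+16\delta)F$.

The nodes perform a binary search over the budgets $(1+\delta)^s/U$ with integer $s\ge-1$. They maintain a lower budget that is less than OPT and an upper budget that has been accepted. The first budget that is at least $U$ serves as the initial upper one. By Lemma 8, any rejected budget is less than OPT. After $O(\log n)$ runs, the two budgets are adjacent, so the accepted one is less than $(1+\delta)\mathrm{OPT}$. Its output is an $\epsilon$-solution.

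A run has $O(K^2\log n)=O(\epsilon^{-4}\log^3n)$ iterations. Each invokes Theorem 1 with $m+1$ labels, at most $k+1$ labels per node, and integers at most $3KN$. Multiplying these bounds gives the theorem. □

## 5. Lower bounds.

We prove the lower bound for a game that is more generous than gossip. Let $X$ be uniform on $\{0,1\}^m$. There are $m$ distinct nodes called *listeners*, and listener $j$ wants to estimate $X_j$.

At the start of each round, a helper who knows $X$ and all earlier calls writes a *display* on every node. The displays are words from a fixed prefix-free binary code, with total length at most $nS$. The calls of the round are then drawn.

The *pattern* of a node consists of the name of its callee and the names of its callers, ignoring a call to itself. A listener observes its pattern and the displays of the nodes in it. After $T$ rounds, listener $j$ outputs $q_j=g_j(o_j^1,\dots,o_j^T)\in[0,1]$, a fixed function of its observations.

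PROPOSITION 9. *For $n\ge 2000$ and every strategy in this game,*

$$\Pr\Big[\sum_j(X_j-q_j)^2\le \frac m{16}\Big]\le2^{6TSnp\ln n}\,e^{-m/512}.$$

**5.1. Three lemmas.** The first lemma lets us treat the patterns of different nodes as if they were independent. It is an inequality of the kind proved for permutations by Carlen, Lieb, and Loss [2].

LEMMA 10. *If $\phi_u$ is a positive function of the pattern of $u$ in one round, then $\mathbf E\prod_u\phi_u\le\prod_u(\mathbf E\phi_u^4)^{1/4}$.*

*Proof.* First fix all calls except the call $\omega$ of one node $v$. For $u\ne v$, the function $\phi_u$ takes one value $a_u$ if $\omega=u$, and another value $b_u$ otherwise. Let $r_u=(a_u/b_u)^2$ and $r_v=1$. By the Cauchy–Schwarz inequality,

$$(\mathbf Er_\omega)^2\le\mathbf E[\max(r_\omega,1)^2]\;\mathbf E[\min(r_\omega,1)^2]\le\prod_{u\ne v}\big(1+P_{vu}(r_u^2-1)\big).$$

The second step applies $1+\sum x_u\le\prod(1+x_u)$ to each of the two factors. This is valid when the $x_u\ge-1$ all have the same sign. Multiplying by $\prod_{u\neq v} b_u^4$ gives $(\mathbf E\prod_{u\ne v}\phi_u^2)^2\le\prod_{u\ne v}\mathbf E\phi_u^4$. Therefore

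$$\mathbf E\prod_u\phi_u\le(\mathbf E\phi_v^2)^{1/2}\Big(\mathbf E\prod_{u\ne v}\phi_u^2\Big)^{1/2}\le\prod_u(\mathbf E\phi_u^4)^{1/4},$$

where the expectations are over $\omega$. Each factor on the right depends on the remaining calls only through the pattern of its node. We can thus integrate out those calls one at a time in the same way. □

The second lemma converts an exponential moment into the loss of an average of two samples. The gain from averaging under squared loss is familiar from the aggregation of estimators; see, for example, [13].

LEMMA 11. *Let $x\in[0,1]$, let $Y,Y'$ be independent and identically distributed in $[0,1]$, and let $0<\alpha\le1/8$. Then*

$$\ln\mathbf Ee^{-\alpha(x-Y)^2}\le-\alpha\Big((x-\mathbf EY)^2+\tfrac12\operatorname{Var}Y\Big)=-\alpha\,\mathbf E\Big(x-\frac{Y+Y'}2\Big)^2.$$

*Proof.* Let $D=(x-Y)^2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the left side is at most $-\alpha\mathbf ED+\alpha^2\operatorname{Var}D$. We have $\mathbf ED=(x-\mathbf EY)^2+\operatorname{Var}Y$. Also $\operatorname{Var}D\le4\operatorname{Var}Y$, because $D$ is a $2$-Lipschitz function of $Y$. □

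The third lemma produces patterns that have the correct marginal distributions but involve few nodes in total. It is an instance of correlated sampling [10], implemented with the exponential minima that underlie [17, 18].

LEMMA 12. *Let $n\ge2000$. There is a random seed $\xi$ that assigns to every node a pattern with the same distribution as that node's true pattern. Each node belongs to the union $V(\xi)$ of these patterns with probability at most $3p\ln n$.*

*Proof.* The seed consists of independent standard exponential variables $E_0,E_1,\dots,E_n$ and independent uniform variables $\zeta_1,\dots,\zeta_n$ in $[0,1]$. The callers of $u$ are the nodes $v\ne u$ with $\zeta_v\le P_{vu}$. The callee of $u$ is the $v\ne u$ that minimizes $E_v/P_{uv}$, unless $E_0/P_{uu}$ is smaller, in which case there is none. These patterns have the required distributions.

The probability bound is trivial if $p>1/2$, so assume otherwise. Node $v$ is a caller in some pattern with probability at most $p$. It is the callee of $u$ only if $E_v\le pR_u$, where $R_u$ is the smallest of the other ratios considered by $u$. The variables $R_u$ are independent of $E_v$, and each is exponential with rate at least $1/2$. So $v$ is a callee with probability at most $p\,\mathbf E\max_uR_u\le2p(1+\ln n)$. The sum of the two bounds is at most $3p\ln n$. □

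**5.2. Replacing the partners.** We now analyze the game.

*Proof of Proposition* 9. A *record* $\gamma$ consists of a seed $\xi$ and a codeword for each node of $V(\xi)$. It determines an observation $o_j(\gamma)$ for every listener. Let $|\gamma|$ be the total length of its codewords. Define a measure $\pi$ on records by drawing $\xi$ and giving weight $2^{-|\gamma|}$ to every choice of codewords. By Kraft's inequality, $\pi$ has total mass at most one. It does not depend on $X$.

For $0\le s\le T$, let $\Gamma=(\gamma^h_1,\gamma^h_2)_{s<h\le T}$ consist of two records for each round after round $s$. Define

$$q_j^s(\Gamma)=2^{-(T-s)}\sum_{a_{s+1},\dots,a_T\in\{1,2\}}g_j\big(o_j^1,\dots,o_j^s,\,o_j(\gamma^{s+1}_{a_{s+1}}),\dots,o_j(\gamma^T_{a_T})\big).$$

Thus the first $s$ observations are real, and the output is averaged over all ways of taking the others from $\Gamma$. With $\eta=1/32$, let

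$$Z_s=\int\exp\Big(-\eta\sum_j\big(X_j-q_j^s(\Gamma)\big)^2\Big)\,d\pi^{\otimes2(T-s)}(\Gamma).$$

Then $Z_T=\exp(-\eta\sum_j(X_j-q_j)^2)$. For fixed $\Gamma$, the numbers $q^0_j(\Gamma)$ do not depend on $X$. Applying Lemma 11 with $x=q_j^0(\Gamma)$ and $Y=X_j$ gives $\mathbf EZ_0\le e^{-\eta m/8}$.

We claim that, for $1\le s\le T$,

$$\mathbf E[Z_s\mid X\text{ and the calls before round }s]\le2^{6Snp\ln n}Z_{s-1}.\tag{7}$$

The conditioning fixes the displays of round $s$. Fix also the records $\Gamma$ for the later rounds. Then $Y_j=q_j^s(\Gamma)$ is a function of the pattern of listener $j$ in round $s$. Lemma 10, followed by Lemma 11 with $\alpha=4\eta$, gives

$$\mathbf E\exp\Big(-\eta\sum_j(X_j-Y_j)^2\Big)\le\exp\Big(-\eta\sum_j\mathbf E\Big(X_j-\frac{Y_j+Y_j'}2\Big)^2\Big),\tag{8}$$

where $Y_j'$ is an independent copy of $Y_j$.

The right side of (8) depends only on the distribution of each pair $(Y_j,Y_j')$ separately. We may therefore generate all of these pairs from the same two independent seeds. Attach the true displays of round $s$ to the two seeds, obtaining random records $\gamma_1,\gamma_2$. Then $(Y_j+Y_j')/2=q_j^{s-1}(\gamma_1,\gamma_2,\Gamma)$.

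Write $D(\gamma_1,\gamma_2)=\sum_j(X_j-q_j^{s-1}(\gamma_1,\gamma_2,\Gamma))^2$ and $\nu=|\gamma_1|+|\gamma_2|$. Lemma 12 gives $\mathbf E\nu\le6Snp\ln n$. By Jensen's inequality, the right side of (8) is

$$e^{-\eta\mathbf ED}\le2^{\mathbf E\nu}\,\mathbf E\big[2^{-\nu}e^{-\eta D}\big]\le2^{6Snp\ln n}\int e^{-\eta D}\,d\pi^{\otimes2}.$$

The last step holds because the integral sums over all choices of codewords, of which the true displays are one. Integrating over $\Gamma$ proves (7).

It follows that $\mathbf EZ_T\le2^{6TSnp\ln n}e^{-\eta m/8}$. On the event in the proposition, $Z_T\ge e^{-\eta m/16}$. Markov's inequality completes the proof. □

**5.3. Hard programs.** Simple quadratic programs suffice for the reduction.

*Proof of Theorem* 3. For $j=1,\dots,m$, impose the constraint $x_{2j-1}+x_{2j}=3$, and let $f_{2j-1}(x)=(x+2X_j)^2$. All other nodes have cost $x^2$. Node $2j$ is listener $j$, and its input does not depend on $X$.

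The optimum has $x^*_{2j}=3/2+X_j$ and $x^*_{2j-1}=3/2-X_j$, so $\mathrm{OPT}\le12.5m$. Expanding the squares gives

$$f(x)-\mathrm{OPT}\ge\sum_j2x^*_{2j}(Ax-b)_j+\sum_j(x_{2j}-x_{2j}^*)^2.$$

For an $\epsilon$-solution, $\|Ax-b\|_1\le3\epsilon m$. This is also implied by the weaker requirement $\|Ax-b\|_2\le\epsilon\|b\|_2$ used in [17]. Let $q_j$ be the point of $[0,1]$ nearest to $x_{2j}-3/2$. For $\epsilon=1/500$ we obtain

$$\sum_j(X_j-q_j)^2\le12.5\epsilon m+15\epsilon m<m/16.$$

Fix the private and shared coins so that the algorithm succeeds with probability at least $2/3$ over $X$ and the calls.

In case (a), let each node display its memory and its bit of $X$, if it has one. From the name and display of a partner, a listener can compute what that partner would send to it. So it can simulate its own part of the algorithm in the game, with displays of $S+1$ bits.

In case (b), let each node display a self-delimiting description of its bit and of its past calls with other nodes. For each call, it lists the round, the partner, the direction, and the message received. This again determines what the node sends. By Markov's inequality, there are at most $10\rho nT$ such calls with probability at least $9/10$. The displays then have total length $O(nS)$ in every round. If the number of calls exceeds this limit, the helper writes a fixed short codeword on every node from then on.

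In both cases, the game is played with displays of average length $O(S)$, and the event of Proposition 9 has probability at least $1/2$. Since $m/512-\ln2\ge m/1024$ for $m\ge1000$, we conclude that $TSnp\ln n=\Omega(m)$. □

*Proof of Corollary* 4. The upper bound in (a) is Theorem 2. For the lower bound, let $\rho_0=\min(1,2/\tau)$. Let each node call a uniformly random node with probability $\rho_0$, and itself otherwise. This matrix has mixing time at most $\tau$, with $p=\rho_0/n$ and $\rho\le\rho_0$. We may assume that $T\le n^3$. Theorem 3(b) gives $\rho_0T(1+\rho_0T\log n)=\Omega(m/\log n)$, and hence $T=\Omega(\tau\sqrt m/\log n)$.

For the term $\tau k$, we use the fact that deciding whether two sets $\mathcal A,\mathcal B\subseteq\{1,\dots,k-1\}$ intersect requires $\Omega(k)$ bits of randomized communication, for any constant error below $1/2$ [22]. Impose the constraint $x_j+x_n=1$ for $j\in\mathcal A\cup\{k\}$, and $x_j=1$ for the other $j\le m$. Let $f_k(x)=1+x^2$, let $f_j(x)=200(x-1)^2$ for $j\in\mathcal B$, and let the other costs vanish. Only the input of node $n$ depends on $\mathcal A$, and that input does not depend on $\mathcal B$.

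If the sets are disjoint, then $\mathrm{OPT}=1$, and an $\epsilon$-solution has $x_n\ge1-\epsilon-\sqrt\epsilon>1/2$. If they share an element $j$, then $\mathrm{OPT}\le2$ forces $x_j\ge0.9$, and so $x_n<1/2$. One player can simulate node $n$ and the other can simulate the remaining nodes, with the calls as public coins. They exchange $O(\rho_0T\log n)$ bits in expectation. Stopping at ten times this bound adds at most $1/10$ to the error. Thus $T=\Omega(\tau k/\log n)$.

The lower bound in (b) is Theorem 3(a). For the upper bound, take an integer $1\le s\le\sqrt m$ and divide the labels into $O(m/s^2)$ batches of at most $s^2$ labels. Apply Theorem 1 to one batch at a time. A batch takes $\tilde O(s)$ rounds. It also takes $\tilde O(s)$ bits of memory, since a node receives $O(\log n)$ calls per round with high probability. Between batches, a node retains only its own sums and the number of times each of its variables $z_v$ has been multiplied. The total time is $\tilde O(m/s)$, and we choose $s$ to be $S$ divided by a suitable power of $\log n$. □

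## 6. Discussion.

For sparse constraints on a rapidly mixing network, the inability to choose one's contacts costs about $\sqrt m$ rounds in the worst case, and coding does not help. Under uniform gossip, the linear dependence on $m$ in [17] is unavoidable with polylogarithmic memory. It falls in proportion to the available memory until it reaches $\sqrt m$.

We do not know whether $\tau$ can be replaced by the inverse conductance in Theorem 1, and we make no claim that the dependence on $\epsilon$ is optimal. Our lower bound relies on each node having to learn its own allocation, so it leaves open the complexity of computing only the optimal value. Finally, our algorithm, like that of [17], is synchronous.
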